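\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\depth}{depth}

\title{Symmetrizing Embeddings\\via Random Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized Markov boundary of a word is a minimal set of other words whose span, once projected out, leaves the word with average cosine zero against the rest of the vocabulary. Small approximate boundaries have been found in CLIP embeddings. We ask whether any embedding could fail to have them, and show that none can. For $n$ arbitrary vectors in any dimension, conditioning on $k$ random words brings the largest average cosine over all targets down to at most $\sqrt{n/((k+1)(n-k))}$ in root mean square. This bound is exact, so in a large vocabulary the worst-case size of a boundary with tolerance $\varepsilon$ is $\lfloor\varepsilon^{-2}\rfloor$. The cause is \emph{symmetry}, which can be present without any independence. We prove that random conditioning makes the whole distribution of partial cosines nearly symmetric about zero, at a rate that is optimal up to a logarithm. We also show that the signs of the partial cosines undergo a transition when $k$ passes half the embedding dimension.
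\end{abstract}

\section{Introduction}

Jiang, Aragam and Veitch \cite{JAV23} proposed to read semantic independence off the geometry of text embeddings. To condition on a set of words, one projects out their span. Two words then count as independent if their residuals are orthogonal. Exact orthogonality is too much to ask of learned vectors, so they relax it in a distributional sense. A \emph{generalized Markov boundary} of a target only has to make the \emph{average} cosine between its residual and the other residuals vanish. They find approximate boundaries with at most ten words in CLIP. This leads to our question: \emph{Is having small generalized Markov boundaries a property of \textbf{meaningful} embeddings, or of \textbf{all} embeddings?}

One would expect the former. It is plausible that ``string'' and ``instrument'' account for most of what ``violin'' shares with other words. There is no evident reason why a list such as ``Tuesday'', ``gravel'', ``although'', \dots\ should do so. Nor is it evident that a short list exists at all for an arbitrary cloud of vectors, whose dimension may be huge and whose spectrum may range over many scales.

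Nevertheless, a list of $k$ random words works up to an error of about $1/\sqrt{k+1}$. It works for every embedding and for all targets at once, and in the worst case no list of that length does better. The reason comes from exterior algebra. The unit residual of a test word given $k$ conditioning words can be identified with the normalized wedge product of all $k+1$ vectors. Exchanging the test word with a conditioning word reverses the sign of this product, but does not change the distribution of the sample. So the residuals must largely cancel, however strongly correlated they are.

\paragraph{Contributions}
Write $\sigma=\sqrt{n/((k+1)(n-k))}$, where $n$ is the number of test words.
\begin{enumerate}
\item We determine the worst-case size of approximate generalized Markov boundaries exactly. The optimal error with $k\le n/2$ words is $\sigma$. Random words attain it for all targets simultaneously, and their error has Gaussian tails (Section~\ref{sec:mean}).
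\item We show that passing from the average to another odd statistic does not help. The distribution of the partial cosines of any target is within $O(\sigma\log(e/\sigma))$ of a symmetric distribution, in expected Wasserstein distance. This holds even when every partial cosine is close to $\pm1$ (Section~\ref{sec:sym}).
\item We study the signs of partial cosines for vectors in general position in $\R^d$. For $k<d/2$ they can all be positive. For $k=(\frac12+\delta)d$, every target has a proportion $\Omega(\delta^2)$ of each sign with high probability. The proportion tends to $\frac12$ as $k/d\to1$, at a rate that we determine up to a logarithm (Section~\ref{sec:sign}).
\end{enumerate}
The first two results make no assumption on the dimension, the norms, the conditioning or the distribution of the vectors.

\paragraph{Related work}
Word vectors tend to lie in a narrow cone \cite{MT17}, and removing their mean and top principal directions is a common remedy \cite{MV18}. Quigley \cite{Qui26} tests geometric statistics of embeddings against null models. Our bounds give a baseline that needs no null model. Derezi\'nski et al.\ \cite{DLLM20} approximate the expected residual projection after a subgaussian sketch. We project out arbitrary data vectors and normalize the residuals.

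The closest general principle is the pinning lemma \cite{Mon08,RT12}, by which conditioning on a few random variables makes the others nearly pairwise independent. For vectors, its telescoping proof bounds the mean \emph{squared} partial cosine of a fixed target, for some conditioning size below $k$, by $1/k$ times the expected logarithmic decay of the target's squared residual norm. That decay is unbounded, and Proposition~\ref{prop:dependent} shows that no uniform bound on squared partial cosines exists. Our results say that odd statistics obey a uniform bound all the same.

When $k=d-1$, partial cosines are signs, and they record how a hyperplane through random data points splits the data. Devroye and King \cite{DK11} showed that such splits are nearly balanced in high dimension; see also Wagner's extension \cite{Wag06} of the upper bound theorem. That case of Theorem~\ref{thm:depth}(a) is essentially theirs. We treat every codimension, uniformly over the hyperplanes that contain the chosen points. Our proof uses two known links: one between the upper bound theorem and the probability that a sample surrounds a point \cite{WW01}, and one between that probability and halfspace depth \cite{HLO21}. Depths of flats spanned by data points are also studied in \cite{BPS21}. Klartag \cite{Kla10} obtains nearly radial marginals of general measures. His projections are not along data points, and the dimension of his marginals is logarithmic in the ambient dimension.

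\section{Partial Cosines and Generalized Markov Boundary}
\label{sec:prelim}

An \emph{embedding} is a list of test vectors $u_1,\dots,u_n\in\R^d$, and a \emph{target} is any $v\in\R^d$. For $M\subseteq[n]$, let $V_M=\spn\{u_j:j\in M\}$, and let $r_M(x)$ be the orthogonal projection of $x$ onto $V_M^\perp$. Put $\hat r_M(x)=r_M(x)/\|r_M(x)\|$. The \emph{partial cosine} of $v$ and $u$ given $M$ is
\[
\rho_M(v,u)=\langle \hat r_M(v),\hat r_M(u)\rangle .
\]
We set $\hat r_M(x)=0$ when $r_M(x)=0$. This convention plays no role for generic vectors with $|M|<d$.

\subsection{Generalized Markov Boundaries}

Let $|M|=k<n$. We write $\mu_{M,v}$ for the empirical distribution of the $n-k$ numbers $\rho_M(v,u_i)$, $i\notin M$. Its mean is
\[
S_M(v)=\frac1{n-k}\sum_{i\notin M}\rho_M(v,u_i).
\]

\begin{definition}[Approximate Generalized Markov Boundary]
A set $M\subsetneq[n]$ is an \emph{$\varepsilon$-generalized Markov blanket} of $v$ if $|S_M(v)|\le\varepsilon$. It is an \emph{$\varepsilon$-generalized Markov boundary} if no proper subset has this property.
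\end{definition}

Every blanket contains a boundary. The definition in \cite{JAV23} is the case $\varepsilon=0$, with $u_1,\dots,u_n$ the words other than the target.

\begin{remark}
To treat all words at once, one can let $u_1,\dots,u_n$ be the whole vocabulary and take $v=u_j$ with $j\notin M$. Leaving the target out of the average then changes $S_M(v)$ by at most $2/(n-k)$.
\end{remark}

Unless stated otherwise, $\E$ and $\Prob$ refer to a uniformly random $k$-subset $M$ of $[n]$, where $0\le k<n$. We put
\[
\sigma=\sigma_{n,k}=\sqrt{\frac{n}{(k+1)(n-k)}}\ \le 1 .
\]

\subsection{Alternating Functions}

A function on $[n]^{k+1}$ is \emph{alternating} if it changes sign whenever two arguments are exchanged. We list sets in increasing order, and write $(M,i)$ for the list $M$ followed by $i$. The next inequality is classical. It is the Pauli bound on the one-particle density matrix of a fermionic state \cite{Col63}. We include the short proof in our normalization.

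\begin{lemma}
\label{lem:pauli}
Let $\omega$ be an alternating function from $[n]^{k+1}$ to a Euclidean space, and let $a\in\R^n$. If $T$ is a uniformly random $(k+1)$-subset of $[n]$, then
\[
\E\,\Big\|\frac1{n-k}\sum_{i\notin M}a_i\,\omega(M,i)\Big\|^2\le\sigma^2\,\frac{\|a\|^2}{n}\;\E_T\|\omega(T)\|^2 .
\]
\end{lemma}

\begin{proof}
By summing over coordinates, we may assume that $\omega$ is real. Let $\Omega=\sum_T\omega(T)e_T$, where the $e_T$ form the standard orthonormal basis of $\Lambda^{k+1}\R^n$. The operator $A\xi=\xi\wedge a$ on $\Lambda^k\R^n$ has norm at most $\|a\|$, as one sees in an orthonormal basis with first vector parallel to $a$. Since $\sum_{i\notin M}a_i\omega(M,i)=\langle\Omega,Ae_M\rangle$,
\[
\sum_M\Big(\sum_{i\notin M}a_i\omega(M,i)\Big)^2=\|A^*\Omega\|^2\le\|a\|^2\sum_T\omega(T)^2 .
\]
Divide by $(n-k)^2\binom nk$ and use $\binom n{k+1}/\binom nk=(n-k)/(k+1)$.
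\end{proof}

The remaining proofs are in Appendix~\ref{app}.

\section{Generalized Markov Boundary of Arbitrary Embeddings}
\label{sec:mean}

Our first theorem says that one random set serves as an approximate blanket for every target.

\begin{theorem}
\label{thm:mean}
For every embedding,
\[
\E\,\sup_v S_M(v)^2\le\sigma^2 .
\]
More generally, for all weights $a\in\R^n$ and every odd integer $\ell\ge1$,
\[
\E\,\sup_v\Big(\frac1{n-k}\sum_{i\notin M}a_i\,\rho_M(v,u_i)^\ell\Big)^2\le\sigma^2\,\frac{\|a\|^2}{n}.
\]
\end{theorem}

The weights allow one to restrict the test words to a topic or to emphasize frequent words. One can also apply the theorem to the residuals given a fixed set $M_0$. Thus any set of words, related to the target or not, becomes an approximate blanket after it is padded with random words.

One might hope to do better by choosing the words for the target at hand. In the worst case this gains nothing, not even a constant factor.

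\begin{theorem}
\label{thm:optimal}
For $k\le n/2$,
\[
\sup_{d,\;u_1,\dots,u_n,\;v}\ \ \min_{|M|\le k}|S_M(v)|=\sigma_{n,k}.
\]
Consequently, let $\varepsilon\in(0,1)$ and let $n$ be sufficiently large in terms of $\varepsilon$. Then every target in every embedding has an $\varepsilon$-generalized Markov boundary with at most $\lfloor\varepsilon^{-2}\rfloor$ elements, and no smaller number has this property.
\end{theorem}

The extremal example consists of $n$ near-synonyms $u_i=e_0+\eta e_i$, with their centroid as the target.

The sets that fail are exponentially rare. This is not a bounded-differences estimate, since replacing a single conditioning word can reverse the signs of most partial cosines. We derive it from the polytope bounds of Section~\ref{sec:sign}.

\begin{theorem}
\label{thm:tail}
For every embedding with $n\ge2k+1$ and every $t>0$,
\[
\Prob\Big(\sup_v|S_M(v)|\ge t\Big)\le4\exp\Big(-\frac{(k+1)t^2}{8\pi}\Big).
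\]
\end{theorem}

\subsection{From Zero Mean to Symmetric Distribution}
\label{sec:sym}

The theorems above do not say that random conditioning creates independence. They apply equally to embeddings in which no conditioning set creates any.

\begin{proposition}
\label{prop:dependent}
For every $n$ and $\varepsilon>0$ there are an embedding and a target such that $|\rho_M(v,u_i)|\ge1-\varepsilon$ for all $M\subsetneq[n]$ and all $i\notin M$.
\end{proposition}

So the average can be small purely through cancellation. We now show that cancellation takes place separately at each magnitude of the partial cosine. Define the truncated mean
\[
G_{M,v}(x)=\int_{[-x,x]}y\,d\mu_{M,v}(y),\qquad 0\le x\le1 .
\]
Let $\mu^{\rm sym}$ be the average of a distribution $\mu$ and its reflection in zero, and let $W_1$ be the Wasserstein distance.

\begin{theorem}
\label{thm:sym}
For every embedding and every target $v$, the following hold.
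\begin{enumerate}
\item[(a)] For every $b\in(0,1]$, $\displaystyle\ \frac1b\int_0^b\E\,G_{M,v}(x)^2\,dx\le\sigma^2$.
\item[(b)] $\E\,W_1(\mu_{M,v},\mu_{M,v}^{\rm sym})\le\sigma\,\big(5+2\ln(1/\sigma)\big)$.
\item[(c)] $\E\sup_\phi\big|\int\phi\,d\mu_{M,v}\big|\le\frac32\sigma$, where $\phi$ ranges over the odd $C^2$ functions on $[-1,1]$ with $|\phi'|\le1$ and $|\phi''|\le1$.
\end{enumerate}
\end{theorem}

The difficulty is that the event $|\rho_M(v,u_i)|\le x$ treats the test word differently from the conditioning words, so truncation destroys the alternating structure. We restore it through the identity
\[
-\ln\big(1-\rho_M(v,u_i)^2\big)=\tau(M\cup\{i\})-\tau(M),\qquad\text{where }\tau(A)=-\ln\|r_A(v)\|^2 .
\]
The first term on the right is symmetric in all $k+1$ words, and the second is only a shift. Sliding a window over the values of $\tau$ accounts for every shift at once.

\begin{remark}
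The quantities inside the expectations in (b) and (c) are at least $|S_M(v)|$. By the example behind Theorem~\ref{thm:optimal}, (c) is therefore optimal up to the factor $\frac32$, and (b) is optimal up to the logarithm.
\end{remark}

\subsection{Ranking Words by Random Subspaces}

The algorithm of \cite{JAV23} selects its candidates by averaging partial cosines over random conditioning sets. Theorem~\ref{thm:mean} gives a guarantee for this step. Raw cosines can be close to one for the entire vocabulary, but the averaged scores cannot.

\begin{corollary}
\label{cor:scores}
Let $s_i=\E[\rho_M(v,u_i)\mid i\notin M]$. For every embedding and every target, $\frac1n\sum_is_i^2\le\sigma^2$. In particular, at most a fraction $\sigma^2/t^2$ of the words have $|s_i|\ge t$.
\end{corollary}

\begin{remark}
For the vocabulary of $49815$ words in \cite{JAV23}, $\sigma$ is about $0.14$ at their subspace size $k=50$, and about $0.30$ at $k=10$. They report an average value of $0.008$ after searching the subsets of ten candidates chosen for each target. Our worst-case bounds do not account for that number, and they do not bear on the separate evidence that the selected words are meaningful. They show that a small average cosine, reached with a number of words independent of $n$ and $d$, is not by itself a sign of structure.
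\end{remark}

\section{Signs of Partial Cosines}
\label{sec:sign}

A distribution can be close to symmetric in $W_1$ while all its mass lies on small positive numbers. This happens in the extremal example of Theorem~\ref{thm:optimal}. We now ask when both signs must occur, which is to say, when conditioning destroys the cone in which the embedding lies. Here the answer depends on the dimension.

In this section $n\ge d\ge3$ and $1\le k<d$, and $m=d-k$ is the dimension of the residual space. The embedding is in \emph{general position}, meaning that any $d$ of its vectors are linearly independent.

\begin{definition}[Depth of a Conditioning Set]
\[
\depth(M)=\min_{v\notin V_M}\ \frac{|\{i\notin M:\rho_M(v,u_i)<0\}|}{n-k}.
\]
\end{definition}

This is the halfspace depth of the origin among the residuals. Since $v$ may be replaced by $-v$, every target outside $V_M$ has at least this proportion of partial cosines of each sign. In particular, $\depth(M)\le\frac12$.

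\begin{theorem}
\label{thm:depth}
For every embedding in general position, the following hold.
\begin{enumerate}
\item[(a)] If $k\ge d/2$ and $n\ge k+d$, then for every $t\in(0,1]$,
\[
\Prob\Big(\depth(M)\le\frac{1-t}2\Big)\le4\binom{d+1}{m-1}e^{-dt^2/8}.
\]
\item[(b)] If $k=(\frac12+\delta)d$ with $\delta>0$, and $n\ge45d/\delta$, then
\[
\Prob\big(\depth(M)\le\delta^2/100\big)\le e^{-\delta d}.
\]
\end{enumerate}
\end{theorem}

By (a), the depth is typically $\frac12-O\big(\sqrt{(m/d)\ln(ed/m)}\big)$, however large $n$ is. The next proposition shows that this rate is optimal up to the logarithm, and that the threshold $d/2$ cannot be lowered.

\begin{proposition}
\label{prop:depthlower}
For all $n,d,k$ as above there is an embedding in general position with $\E\depth(M)\le\frac12-\frac1{60}\sqrt{m/d}$. If $k<d/2$, there is one with $\depth(M)=0$ for every $k$-set $M$.
\end{proposition}

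\section{Conclusion}

Every embedding has small approximate generalized Markov boundaries, and random words achieve the optimal worst-case size. Random conditioning makes partial cosines nearly symmetric whether or not it makes them small. A test of semantic independence should therefore use their magnitudes, or at least be compared with random conditioning sets of the same size.

Three points remain open. We do not know whether the logarithm in Theorem~\ref{thm:sym}(b) is needed, nor whether the one in the rate given by Theorem~\ref{thm:depth}(a) is. Also, Theorem~\ref{thm:sym} concerns one target at a time, and we do not know whether it holds at a polynomial rate for all targets simultaneously.

\begin{thebibliography}{DLLM20}
\bibitem[BPS21]{BPS21} D.~Bertschinger, J.~Passweg and P.~Schnider. Tukey depth histograms. arXiv:2103.08665, 2021.
\bibitem[Col63]{Col63} A.~J. Coleman. Structure of fermion density matrices. \emph{Reviews of Modern Physics} 35, 1963.
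\bibitem[DLLM20]{DLLM20} M.~Derezi\'nski, F.~Liang, Z.~Liao and M.~W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. \emph{NeurIPS}, 2020.
\bibitem[DK11]{DK11} L.~Devroye and J.~King. Random hyperplane search trees in high dimensions. arXiv:1106.0461, 2011.
\bibitem[Gal63]{Gal63} D.~Gale. Neighborly and cyclic polytopes. \emph{Proceedings of Symposia in Pure Mathematics} 7, 1963.
\bibitem[HLO21]{HLO21} S.~Hayakawa, T.~Lyons and H.~Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250, 2021.
\bibitem[JAV23]{JAV23} Y.~Jiang, B.~Aragam and V.~Veitch. Uncovering meanings of embeddings via partial orthogonality. \emph{NeurIPS}, 2023. arXiv:2310.17611.
\bibitem[Kla10]{Kla10} B.~Klartag. On nearly radial marginals of high-dimensional probability measures. \emph{Journal of the European Mathematical Society} 12, 2010.
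\bibitem[McM70]{McM70} P.~McMullen. The maximum numbers of faces of a convex polytope. \emph{Mathematika} 17, 1970.
\bibitem[MT17]{MT17} D.~Mimno and L.~Thompson. The strange geometry of skip-gram with negative sampling. \emph{EMNLP}, 2017.
\bibitem[Mon08]{Mon08} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications} 19, 2008.
\bibitem[MV18]{MV18} J.~Mu and P.~Viswanath. All-but-the-top: simple and effective postprocessing for word representations. \emph{ICLR}, 2018.
\bibitem[Qui26]{Qui26} D.~Quigley. Matched-null testing of word embedding geometry. arXiv:2611.40144, 2026.
\bibitem[RT12]{RT12} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem[Wag06]{Wag06} U.~Wagner. On a geometric generalization of the upper bound theorem. \emph{FOCS}, 2006.
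\bibitem[WW01]{WW01} U.~Wagner and E.~Welzl. A continuous analogue of the upper bound theorem. \emph{Discrete \& Computational Geometry} 26, 2001.
\bibitem[Zie95]{Zie95} G.~M. Ziegler. \emph{Lectures on Polytopes}. Springer, 1995.
\end{thebibliography}

\appendix
\section{Additional Proofs}
\label{app}

We start with two lemmas. The first reduces the dimension-free statements to linearly independent vectors.

\begin{lemma}
\label{lem:reduce}
Let $f_0,\dots,f_n$ be an orthonormal basis of the second summand of $\R^d\oplus\R^{n+1}$. For $\eta>0$, put $u_i^\eta=u_i+\eta f_i$ and $v^\eta=v+\sqrt\eta f_0$. These $n+1$ vectors are linearly independent. For every $M$ and $i\notin M$, the partial cosine of $v^\eta$ and $u_i^\eta$ given $\{u_j^\eta:j\in M\}$ tends to $\rho_M(v,u_i)$ as $\eta\to0$.
\end{lemma}

\begin{proof}
Independence is clear. Let $U$ be the matrix with columns $u_j$, $j\in M$, and let
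\[
Q_\eta=I-U(U^TU+\eta^2I)^{-1}U^T=\eta^2(UU^T+\eta^2I)^{-1}.
\]
By the Schur complement formula, the new partial cosine equals
\[
\frac{v^TQ_\eta u_i}{\sqrt{(v^TQ_\eta v+\eta)(u_i^TQ_\eta u_i+\eta^2)}} .
\]
We have $Q_\eta=Q+O(\eta^2)$, where $Q$ is the projection onto $V_M^\perp$. This gives the claim if $Qv$ and $Qu_i$ are both nonzero. Otherwise the numerator is $O(\eta^2)$ and the denominator is at least $\eta^{3/2}$, so the limit is $0=\rho_M(v,u_i)$.
\end{proof}

\begin{lemma}
\label{lem:wedge}
Suppose that $u_1,\dots,u_n$ are linearly independent. There is an alternating function $w$ on $[n]^{k+1}$, of norm one on lists of distinct indices, with the following property. For every $k$-set $M$ and every $v$ there is a vector $z_{M,v}$ of norm at most one such that
\[
\rho_M(v,u_i)=\langle z_{M,v},w(M,i)\rangle\qquad\text{for all }i\notin M .
\]
\end{lemma}

\begin{proof}
For distinct indices, let $w(i_1,\dots,i_p)$ be $u_{i_1}\wedge\dots\wedge u_{i_p}$ divided by its norm. Let $w$ be zero if an index repeats, and let $w(\emptyset)=1$. The map $x\mapsto w(M)\wedge x$ vanishes on $V_M$ and is an isometry on $V_M^\perp$. Hence $w(M,i)=w(M)\wedge\hat r_M(u_i)$, and we can take $z_{M,v}=w(M)\wedge\hat r_M(v)$.
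\end{proof}

\subsection{Size of Generalized Markov Boundaries}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
First suppose that the $u_i$ are linearly independent. Since $\ell$ is odd, $\omega=w^{\otimes\ell}$ is alternating. By Lemma~\ref{lem:wedge},
\[
\Big|\sum_{i\notin M}a_i\rho_M(v,u_i)^\ell\Big|
=\Big|\Big\langle z_{M,v}^{\otimes\ell},\sum_{i\notin M}a_i\omega(M,i)\Big\rangle\Big|
\le\Big\|\sum_{i\notin M}a_i\omega(M,i)\Big\| .
\]
The right side does not depend on $v$, so Lemma~\ref{lem:pauli} gives the claim.

In general, Lemma~\ref{lem:reduce} shows that for each $M$, the supremum over $v$ is at most the lower limit of the suprema for the perturbed embeddings. Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
The upper bound follows from Theorem~\ref{thm:mean}. For the lower bound, take $u_i=e_0+\eta e_i\in\R^{n+1}$ and $v=\frac1n\sum_iu_i$. Let $|M|=j<n$ and $c=1/(j+\eta^2)$. For $i,i'\notin M$,
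\[
\langle r_M(u_i),r_M(u_{i'})\rangle=1+\eta^2\one\{i=i'\}-\frac j{j+\eta^2}=\eta^2\big(\one\{i=i'\}+c\big).
\]
Since $r_M(v)=\frac1n\sum_{i\notin M}r_M(u_i)$, every $i\notin M$ satisfies
\[
\rho_M(v,u_i)=\sqrt{\frac{1+(n-j)c}{(n-j)(1+c)}}=\sqrt{\frac{n+\eta^2}{(n-j)(j+1+\eta^2)}} .
\]
This tends to $\sigma_{n,j}$ as $\eta\to0$. The product $(j+1)(n-j)$ is nondecreasing on the integers $0\le j\le n/2$. So the minimum over $j\le k$ tends to $\sigma_{n,k}$.

Now let $k=\lfloor\varepsilon^{-2}\rfloor\ge1$. Since $1/(k+1)<\varepsilon^2$, we have $\sigma_{n,k}\le\varepsilon$ for large $n$. On the other hand, $\sigma_{n,k-1}^2\ge1/k\ge\varepsilon^2$. The first inequality is strict if $k\ge2$, and the second is strict if $k=1$. So for small $\eta$, the example has no $\varepsilon$-generalized Markov blanket with fewer than $k$ elements.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scores}]
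Take $a=s$ and $\ell=1$ in Theorem~\ref{thm:mean}. Since $\Prob(i\notin M)=(n-k)/n$,
\[
\frac{\|s\|^2}n=\E\,\frac1{n-k}\sum_{i\notin M}s_i\,\rho_M(v,u_i)\le\sigma\frac{\|s\|}{\sqrt n}.
\]
This is the first claim, and Markov's inequality gives the second.
\end{proof}

\subsection{Symmetry of the Distribution}

\begin{proof}[Proof of Proposition~\ref{prop:dependent}]
Let $\gamma(x)=(1,x,\dots,x^n)$, with coordinates indexed from zero. Take $v=\gamma(0)$ and $u_i=\gamma(\eta i)$. The span of any $j$ of these $n+1$ points has a basis of divided differences of $\gamma$, of orders $0,\dots,j-1$. As $\eta\to0$, these tend to $e_0,\dots,e_{j-1}$. So the projection onto the span tends to the projection onto the first $j$ coordinates.

Let $|M|=j$, and let $x$ be $v$ or some $u_i$ with $i\notin M$. The matrix $\hat r_M(x)\hat r_M(x)^T$ is the difference of the projections onto $V_M+\R x$ and $V_M$, so it tends to $e_je_j^T$. Hence $\rho_M(v,u_i)^2\to1$ for each of the finitely many pairs $(M,i)$.
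\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Write $G_M=G_{M,v}$ and $g(x)=\E\,G_M(x)^2$. We use the following fact twice. Suppose that $f\ge0$ satisfies $\int_0^Lf\le\sigma^2L$ for all $L>0$, and that $q\ge0$ is nonincreasing on $(0,\infty)$. Then
\begin{equation}
\label{eq:layer}
\int_0^\infty fq\le\sigma^2\int_0^\infty q .
\end{equation}
Indeed, $q=\int_0^\infty\one\{q>y\}\,dy$, and each set $\{q>y\}$ is an initial interval.

\emph{(a)} Under the perturbation of Lemma~\ref{lem:reduce}, $G_M(x)$ converges for all but finitely many $x$. By bounded convergence, we may assume that $v,u_1,\dots,u_n$ are linearly independent. Then $\tau(A)=-\ln\|r_A(v)\|^2$ is finite for all $A\subseteq[n]$. By Pythagoras, $\|r_{M\cup\{i\}}(v)\|^2=\|r_M(v)\|^2(1-\rho_M(v,u_i)^2)$, so
\begin{equation}
\label{eq:increment}
\tau(M\cup\{i\})-\tau(M)=-\ln\big(1-\rho_M(v,u_i)^2\big)\ge0 .
\end{equation}

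Fix $L>0$. For $s\in\R$, define
\[
F_M(s)=\frac1{n-k}\sum_{i\notin M}\rho_M(v,u_i)\,\one\{s-L<\tau(M\cup\{i\})\le s\}.
\]
The function $\omega_s(T)=w(T)\one\{s-L<\tau(T)\le s\}$ is alternating, because $\tau$ does not depend on the order of the indices. Lemmas~\ref{lem:wedge} and~\ref{lem:pauli} give
\[
\E\,F_M(s)^2\le\sigma^2\,\Prob_T\big(s-L<\tau(T)\le s\big).
\]
Integrating over $s\in\R$ yields $\E\int_\R F_M(s)^2\,ds\le\sigma^2L$.

Now take $s=\tau(M)+h$ with $0\le h<L$, and put $x(h)=\sqrt{1-e^{-h}}$. By \eqref{eq:increment}, the lower constraint in the definition of $F_M(s)$ always holds, and the upper constraint says that $|\rho_M(v,u_i)|\le x(h)$. Thus $F_M(\tau(M)+h)=G_M(x(h))$, and
\[
\int_0^Lg(x(h))\,dh\le\sigma^2L\qquad\text{for every }L>0 .
\]
The derivative $x'(h)=e^{-h}/(2\sqrt{1-e^{-h}})$ is decreasing. Apply \eqref{eq:layer} with $q(h)=x'(h)\one\{x(h)\le b\}$ and change variables. This gives $\int_0^bg\le\sigma^2b$.

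\emph{(b)} Let $\phi$ be odd and $1$-Lipschitz, and put $\psi(x)=\phi(x)/x$ on $(0,1]$. Then $|\psi|\le1$, and $|\psi'(x)|=|\phi'(x)-\psi(x)|/x\le2/x$ almost everywhere. For $y\in[-1,1]$,
\[
\phi(y)=y\,\phi(1)-\int_0^1y\,\one\{|y|\le x\}\,\psi'(x)\,dx .
\]
Averaging over $y\sim\mu_{M,v}$ gives
\begin{equation}
\label{eq:parts}
\Big|\int\phi\,d\mu_{M,v}\Big|\le|S_M(v)|+\int_0^1|G_M(x)|\,|\psi'(x)|\,dx .
\end{equation}
Integrating a function against $\mu-\mu^{\rm sym}$ is the same as integrating its odd part against $\mu$. So Kantorovich--Rubinstein duality gives
\[
W_1(\mu_{M,v},\mu_{M,v}^{\rm sym})\le|S_M(v)|+2\int_0^1\frac{|G_M(x)|}x\,dx .
\]
The first term has expectation at most $\sigma$ by Theorem~\ref{thm:mean}. Since $|G_M(x)|\le x$, the integral over $(0,\sigma)$ is at most $\sigma$. For the rest, let $q(x)=\min(1/\sigma,1/x)$ on $(0,1]$, and extend $q$ and $g$ by zero. By Cauchy--Schwarz, (a) and \eqref{eq:layer},
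\[
\E\int_\sigma^1\frac{|G_M(x)|}x\,dx\le\Big(\int q\Big)^{1/2}\Big(\int gq\Big)^{1/2}\le\sigma\int q=\sigma\big(1+\ln(1/\sigma)\big).
\]
Adding these bounds proves (b).

\emph{(c)} Since $\psi(x)=\int_0^1\phi'(sx)\,ds$, the bound $|\phi''|\le1$ gives $|\psi'|\le\frac12$. By (a), $\E\int_0^1|G_M|\le\sigma$. Now use \eqref{eq:parts}.
\end{proof}

\subsection{Signs and Tail Bounds}

For $p>D\ge2$, let $C(p,D)$ be the cyclic polytope of dimension $D$ with vertices $1,\dots,p$. It is simplicial. We use three classical facts; see \cite{Zie95}.
\begin{enumerate}
\item[(P1)] (Upper bound theorem \cite{McM70}.) A $D$-polytope with at most $p$ vertices has at most as many faces of each dimension as $C(p,D)$.
\item[(P2)] (Evenness condition \cite{Gal63}.) A $D$-subset of $[p]$ is a facet of $C(p,D)$ if and only if any two non-members have an even number of members between them.
\item[(P3)] With $L=p-D$, the number of facets of $C(p,D)$ is $\binom{L+\lfloor D/2\rfloor}{L}+\binom{L+\lceil D/2\rceil-1}{L}$, which is at most $2\binom{L+\lfloor D/2\rfloor}{L}$.
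\end{enumerate}

\begin{lemma}
\label{lem:faces}
In the setting of Section~\ref{sec:sign}, put $n'=n-k$ and $P(M)=(1-\depth(M))\,n'$. Let $m\le N\le n'$, and let $\beta_N$ be the fraction of $k$-subsets of $[N+k]$ that are faces of $C(N+k,d-1)$. Then
\[
\E\,\binom{P(M)}N\Big/\binom{n'}N\le\beta_N .
\]
\end{lemma}

\begin{proof}
Fix $M$, let $v$ attain the minimum in $\depth(M)$, and put $\theta=r_M(v)\ne0$. For $i\notin M$, the sign of $\rho_M(v,u_i)$ is that of $\langle\theta,u_i\rangle$. By general position, the vectors $u_i$ orthogonal to $\theta$, including those indexed by $M$, are linearly independent. So after a small perturbation of $\theta$, the function $i\mapsto\langle\theta,u_i\rangle$ vanishes on $M$ and is strictly positive at $P(M)$ indices.

Choose a uniformly random $N$-set $A\subseteq[n]\setminus M$. Let $\mathcal F$ be the event that some linear functional vanishes on the vectors indexed by $M$ and is positive on those indexed by $A$. By the previous paragraph, $\Prob(\mathcal F\mid M)\ge\binom{P(M)}N/\binom{n'}N$.

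Now condition on $T=M\cup A$ instead, so that $M$ is a uniformly random $k$-subset of $T$. We claim that $\Prob(\mathcal F\mid T)\le\beta_N$. We may assume that $\mathcal F$ holds for at least one such subset. Its vectors are linearly independent, so we can perturb its functional to one that is positive on all of $T$. After a positive rescaling of each vector, which does not affect $\mathcal F$, the vectors indexed by $T$ lie in an affine hyperplane that misses the origin. Any $d$ of them are affinely independent, and $|T|\ge d$. So their convex hull is a $(d-1)$-polytope with at most $N+k$ vertices. Every $M$ for which $\mathcal F$ holds is the vertex set of a $(k-1)$-dimensional face of this polytope. The claim follows from (P1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
\emph{(a)} Let $s=m-1$ and $N=\lceil td/2\rceil$. Suppose first that $N\le s$. Then $dt^2/8\le s/4$, while $\binom{d+1}s\ge2^s$ because $s<d/2$. So the bound is trivial. We may therefore assume that $m\le N$, and we have $N\le d\le n'$.

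Put $D=d-1$, $p=N+k$ and $L=p-D=N-s$. Every face of $C(p,D)$ with $k$ vertices lies in a facet, and each facet contains $\binom Dk$ such faces. Also $\binom Dk/\binom pk=\binom Ns/\binom pL$. By (P3),
\[
\beta_N\le2\binom Ns\prod_{j=1}^L\frac{\lfloor D/2\rfloor+j}{D+j}
\le2^{1-L}\binom Ns\prod_{j=1}^L\Big(1+\frac jd\Big)
\le2^{2+s-N}\binom Ns\prod_{j=0}^{N-1}\Big(1+\frac jd\Big).
\]
The last step uses $L\le N\le d$.

If $\depth(M)\le(1-t)/2$, then $P(M)\ge(1+t)n'/2$. For $0\le j\le N-1$ we have $j<td/2\le tn'$, so
\[
\frac{P(M)-j}{n'-j}\ge\frac12\Big(1+\frac{tn'-j}{n'-j}\Big)\ge\frac12\Big(1+t-\frac jd\Big).
\]
Lemma~\ref{lem:faces} and Markov's inequality now give
\[
\Prob\Big(\depth(M)\le\frac{1-t}2\Big)\le4\cdot2^s\binom Ns\prod_{j=0}^{N-1}\frac{1+j/d}{1+t-j/d}.
\]
The $j$th factor equals $1-\frac{t-2j/d}{1+t-j/d}$, which is at most $\exp(-(t/2-j/d))$. Moreover,
\[
\sum_{j=0}^{N-1}\Big(\frac t2-\frac jd\Big)\ge\int_0^{td/2}\Big(\frac t2-\frac xd\Big)dx=\frac{dt^2}8 .
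\]
Finally, $2^s\binom Ns\le\binom{2N}s\le\binom{d+1}s$.

\emph{(b)} Let $b=k-\lfloor d/2\rfloor$, so that $\delta d\le b\le k$. Take $N=\lceil21k^2/b\rceil\le22k^2/b$ and $p=N+k$. Then $N\ge m$. Also $2N+k\le45k^2/b\le45d/\delta\le n$, so $N\le n'/2$.

By (P2), a facet of $C(p,d-1)$ splits into pairs $\{j,j+1\}$ and possibly the singletons $\{1\}$ and $\{p\}$. If both singletons occur, merge them into one pair. This leaves $\lfloor d/2\rfloor$ blocks, each a singleton or a cyclically consecutive pair. A $k$-subset of the facet must contain at least $b$ of these pairs in full. There are $p$ cyclically consecutive pairs, and a random $k$-subset of $[p]$ contains $2b$ given elements with probability at most $(k/p)^{2b}$. Hence
\[
\beta_N\le\binom pb\Big(\frac kp\Big)^{2b}\le\Big(\frac{ek^2}{bp}\Big)^b\le e^{-2b}.
\]
Let $q=\delta^2/100$. If $\depth(M)\le q$ and $j<N$, then $(P(M)-j)/(n'-j)\ge1-2q\ge e^{-4q}$. Lemma~\ref{lem:faces} and Markov's inequality give $\Prob(\depth(M)\le q)\le e^{4qN-2b}$. Since $\delta k\le b$, we have $4qN\le\delta^2k^2/b\le b$. So the probability is at most $e^{-b}\le e^{-\delta d}$.
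\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
By Markov's inequality, it suffices to show that
\begin{equation}
\label{eq:mgf}
\E\exp\Big(\frac{k+1}{8\pi}\sup_vS_M(v)^2\Big)\le4 .
\end{equation}
This is trivial for $k\le1$, so let $k\ge2$. By Lemma~\ref{lem:reduce} and Fatou's lemma, we may assume that the $u_i$ are linearly independent.

Let $\Gamma$ be a $(k+1)\times d$ standard Gaussian matrix, independent of $M$. Almost surely, the embedding $\Gamma u_1,\dots,\Gamma u_n$ is in general position in $\R^{k+1}$. Given $M$, choose a unit normal $\theta$ to $\Gamma V_M$ as a measurable function of the restriction of $\Gamma$ to $V_M$. The restriction of $\Gamma$ to $V_M^\perp$ is independent of $\theta$. Hence, given $M$, the vector $\xi=\Gamma^T\theta$ is a standard Gaussian vector in $V_M^\perp$. Put
\[
Z=\frac1{n-k}\sum_{i\notin M}\sgn\langle\theta,\Gamma u_i\rangle=\frac1{n-k}\sum_{i\notin M}\sgn\langle\xi,\hat r_M(u_i)\rangle .
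\]
The depth of $M$ in the projected embedding is $(1-|Z|)/2$. Apply Theorem~\ref{thm:depth}(a) for fixed $\Gamma$, in dimension $k+1$ and with $m=1$, and then average over $\Gamma$. This gives $\Prob_{M,\Gamma}(|Z|\ge t)\le4e^{-(k+1)t^2/8}$ for all $t>0$. Therefore
\[
\E_{M,\Gamma}\,e^{(k+1)Z^2/16}\le\int_0^\infty\min(1,4y^{-2})\,dy=4 .
\]

For $x\in V_M^\perp$ and a unit vector $y\in V_M^\perp$, we have $\E_\Gamma[\langle\xi,x\rangle\sgn\langle\xi,y\rangle]=\sqrt{2/\pi}\,\langle x,y\rangle$. It follows that
\[
S_M(v)=\sqrt{\pi/2}\;\E_\Gamma\big[\langle\xi,\hat r_M(v)\rangle\,Z\big].
\]
By Cauchy--Schwarz, $\sup_vS_M(v)^2\le\frac\pi2\,\E_\Gamma Z^2$. Jensen's inequality now gives \eqref{eq:mgf}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:depthlower}]
Take $u_i=(1,g_i)$ with independent standard Gaussian vectors $g_i\in\R^{d-1}$. These are almost surely in general position. Fix $M$, and let $y$ be the point of the affine hull of $\{g_j:j\in M\}$ nearest to the origin. It is the projection of the mean of these $g_j$ onto the orthogonal complement of their differences, which has dimension $m$. The mean is independent of the differences, so $k\|y\|^2$ has the $\chi^2_m$ distribution.

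The target $v=(\|y\|^2,-y)$ is orthogonal to $V_M$. Given the vectors indexed by $M$, each $i\notin M$ has $\rho_M(v,u_i)<0$ with probability $\Phi(-\|y\|)$, where $\Phi$ is the standard normal distribution function. By the Paley--Zygmund inequality, $\chi_m^2\ge m/2$ with probability at least $1/12$. On this event $\|y\|\ge\sqrt{m/(2d)}$. The normal density exceeds $0.3$ on $[0,1/\sqrt2]$, so the expected depth of $M$ is at most
\[
\frac12-\frac{0.3}{12}\sqrt{\frac m{2d}}\le\frac12-\frac1{60}\sqrt{\frac md}.
\]
Averaging over $M$ shows that some realization of the $g_i$ satisfies the first claim.

For the second claim, take $u_i=(1,i,\dots,i^{d-1})$. Given $M$, let $v$ be the coefficient vector of the polynomial $\prod_{j\in M}(x-j)^2$, which has degree $2k\le d-1$. Then $v$ is orthogonal to $V_M$, and $\langle v,u_i\rangle>0$ for every $i\notin M$. So $\depth(M)=0$.
\end{proof}

\end{document}
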